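# Matrix Completion with Row and Column Covariates and Informative Missingness: Three Levels Suffice and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate that shifts a response, but has no direct effect on whether the response is observed, can correct for informative missingness. Existing guarantees of this kind for matrix completion use an independent covariate in every cell, whereas the covariates in rating data belong to a user or to an item. We ask whether such row and column covariates are enough. We work in the Gaussian linear model with a fixed number of strong factors, and allow a different unknown missingness mechanism in every cell. Suppose that both covariates vary and one of them takes at least three values. Then the whole matrix can be estimated in polynomial time at the minimax rate for data missing completely at random, with no logarithmic loss. In every other case, and in particular when both covariates are binary, no estimator is uniformly consistent. We also prove that weak factors force a slower rate.

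**keywords:** matrix completion, informative missingness, shadow variable, side information, minimax rate

## 1. Motivation and Introduction

Suppose that $n$ customers rate $m$ restaurants. Write $Y_{ij}$ for the score that customer $i$ would give restaurant $j$, and $R_{ij}$ for the indicator that it is posted. The decision to post depends on the score, so the posted scores are biased. Jin, Ma and Jiang (2022) address this with a *shadow variable*, a covariate $X_{ij}$ that shifts $Y_{ij}$ and is independent of $R_{ij}$ given $Y_{ij}$. They fit a low-rank matrix through the conditional law of $X_{ij}$ given $Y_{ij}$. The missingness mechanism cancels from this law, even if it differs from cell to cell.

Their analysis treats the $mn$ cells as independent. In their two data sets and in one of their simulations, however, the covariates are built from attributes of the user and of the item. There are then only $n+m$ independent draws, about as many as there are parameters in a rank-one matrix.

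To see why this matters, let $Y=\Theta+X+\varepsilon$ with standard normal noise, $X_{ij}\sim N(0,s^2)$ and nothing missing. Maximizing the pseudo-likelihood then amounts to a least squares fit to
$$Y-(1+s^{-2})X=\Theta-s^{-2}X+\varepsilon .$$
If $X$ has independent entries, a nuclear norm penalty discards it as noise. If $X_{ij}=U_i+V_j$, it has rank two and is retained as signal.

We therefore ask whether any method can use a row covariate $U_i$ and a column covariate $V_j$ as shadow variables. The answer depends only on how many values they take. A row covariate alone is not enough, even if it is continuous. Two binary covariates are not enough either. But a binary covariate on one side and a three-level covariate on the other give the rate that would be optimal if the missingness were ignorable.

Section 2 constructs the estimator. Section 3 gives its risk and the lower bounds, and Section 4 gives a polynomial-time algorithm. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the Appendix.

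## 2. Methodology

Let $U_1,\dots,U_n\sim g_U$ and $V_1,\dots,V_m\sim g_V$ be independent. The laws $g_U,g_V$ are known, have mean zero and are supported in $[-1,1]$. Let $k_U,k_V\in\{1,2,\dots,\infty\}$ be the sizes of their supports. Given the covariates, the pairs $(Y_{ij},R_{ij})$ are independent, with
$$Y_{ij}\sim N(M_{ij},1),\qquad M_{ij}=\Theta_{ij}+\alpha U_i+\beta V_j,\qquad \Pr(R_{ij}=1\mid Y_{ij}=y,U,V)=\pi_{ij}(y).\tag{1}$$
We observe $U$, $V$, $R$ and the $Y_{ij}$ with $R_{ij}=1$. The matrix $\Theta$, the slopes $\alpha,\beta$ and the $mn$ functions $\pi_{ij}$ are nonrandom and unknown. The estimator uses a rank $r$, a sampling level $q$ and bounds $a,\kappa$, all specified in Section 3.2.

Define
$$H_V(v)=v^2-\lambda_Vv-EV_1^2,\qquad \lambda_V=EV_1^3/EV_1^2,$$
with $0/0=0$, and define $H_U,\lambda_U$ likewise. The variable $H_V(V_1)$ is orthogonal to all affine functions of $V_1$. It vanishes almost surely if and only if $k_V\le2$. For the construction, assume $k_U\ge2$ and $k_V\ge3$.

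Our starting point is the following identity for the standard normal density $\varphi$:
$$\varphi(y-\theta-x)=\varphi(y-\theta)\exp\{x(y-\theta)-x^2/2\}.\tag{2}$$
Regard the observed part of column $j$ as a random set of points $(i,y)$. By (2), changing $V_j$ tilts the intensity of this set exponentially in the direction $y-\Theta_{ij}-\alpha U_i$, whatever the mechanism is. We look for a low-dimensional space of functions that contains this direction for every $j$.

A *row design* is a matrix $D=(\rho,A)\in\mathbb R^{n\times(1+r)}$, with rows $D_i=(\rho_i,A_i)$, such that
$$1^{\mathrm T}\rho=0,\quad 1^{\mathrm T}A=0,\quad A^{\mathrm T}\rho=0,\quad A^{\mathrm T}A=nI_r,\quad \max_i|D_i|\le a_1\equiv30a^2/\kappa .$$
Let $\mathcal D_n$ be the set of row designs. Put $S_{ij}=q^{-1}R_{ij}I(|Y_{ij}|\le1)$ and $\psi_i(y)=(1,\,y-\rho_i,\,A_i^{\mathrm T})^{\mathrm T}$. For each column define
$$\widehat F_j(D)=\min_{|b|\le a_2}\Big[b_0+\frac1n\sum_{i=1}^nS_{ij}\exp\{-b^{\mathrm T}\psi_i(Y_{ij})\}\Big],\tag{3}$$
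where $b_0$ is the first coordinate of $b$ and $a_2$ is the constant in Lemma A.5.

Up to a term free of $D$, the population version of (3) is convex in $V_j$. It is affine exactly when the tilting direction lies in the span of $\psi$. We see each column at only one value of $V_j$. Because that value is random, weighting by $H_V(V_j)$ still measures the average curvature across columns. This is the step that needs three levels. We choose the design with the least curvature,
$$\widehat D=\operatorname*{argmin}_{D\in\mathcal D_n}\widehat L(D),\qquad \widehat L(D)=\frac1m\sum_{j=1}^mH_V(V_j)\widehat F_j(D).\tag{4}$$

Given a design $D$, we next use $U$ as a shadow variable within each column. Let $\widehat\alpha=\sum_iU_i\rho_i/(nEU_1^2)$ and $\widehat u_i=\widehat\alpha U_i$. Let $\widehat t_j$ minimize the convex function
$$Q_j(t;D)=\frac1n\sum_{i=1}^nS_{ij}\exp\{\widehat u_i(\rho_i+t_0+A_i^{\mathrm T}t_1-Y_{ij})-\widehat u_i^2/2\}\tag{5}$$
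over $t=(t_0,t_1)\in\mathbb R\times\mathbb R^r$ with $|t|\le2a$. The *estimates built from $D$* are $\widehat\alpha$ and
$$\widehat M_{ij}=\rho_i+\widehat t_{j0}+A_i^{\mathrm T}\widehat t_{j1},\qquad \widehat\beta=\frac{\sum_jV_j\widehat t_{j0}}{mEV_1^2},\qquad \widehat\Theta_{ij}=\widehat M_{ij}-\widehat\alpha U_i-\widehat\beta V_j .$$
None of the functions $\pi_{ij}$ is estimated.

## 3. Statistical Properties

### 3.1 Additional Notation

We write $|\cdot|$ for the Euclidean norm. For an array $x$ with $n$ rows, $\|x\|_n^2=n^{-1}\sum_i|x_i|^2$. Set
$$d=\sqrt{mn},\qquad \nu^2=\frac1{q\min(m,n)}.$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $a,\kappa,r,g_U,g_V$. The symbol $\xi$ denotes a nonnegative random variable with $E\xi^2\le C\nu^2$. It may change from line to line, but it never depends on the design $D$ under discussion.

Let $\Gamma=(I-11^{\mathrm T}/n)\,\Theta\,(I-11^{\mathrm T}/m)$ be the interaction part of $\Theta$. When it has rank $r$, write its singular value decomposition as $\Gamma=A_0\Sigma_0B_0^{\mathrm T}$, scaled so that $A_0^{\mathrm T}A_0=nI_r$ and $B_0^{\mathrm T}B_0=mI_r$. Let $P_A$ project onto the span of $(1,A)$, let $P_0=P_{A_0}$, and let $\bar M$ be the vector of row means of $M$. The true design and the distance to it are
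$$D_0=(\rho^*,A_0),\qquad \rho^*=(I-P_0)\bar M,\qquad \Delta(D)=\min_{O^{\mathrm T}O=I_r}\|D-(\rho^*,A_0O)\|_n .$$

### 3.2 Conditions

Fix $a\ge4$, $0<\kappa\le1$ and an integer $r\ge1$. The level $q\in(0,1/a]$ may tend to zero.

(C1) $\|\Theta\|_{\max}\le a$ and $1/a\le|\alpha|,|\beta|\le a$.

(C2) $q\le\pi_{ij}(y)\le aq$ for all $i,j$ and all $|y|\le1$.

(C3) $\Gamma$ has rank $r$ and $\sigma_r(\Gamma)\ge\kappa d$.

(C4) $q\min(m,n)\ge1$ and $q\max(m,n)\ge\log(m+n)$.

Condition (C2) asks for overlap on one interval. The functions $\pi_{ij}$ need not be smooth or related to one another, and they may be chosen with knowledge of $\Theta$. Condition (C3) is the usual strong factor condition, and it leaves the row and column means of $\Theta$ free. The model therefore accommodates any number of further row and column covariates that are independent of $(U,V)$ and have a bounded additive effect. After conditioning on them, they may enter $\pi_{ij}$ in any way allowed by (C2).

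### 3.3 Statistical Guarantee

The main step is to show that the criterion in (4) is comparable to the squared distance from the truth on all of $\mathcal D_n$.

**Lemma 1** *Assume (C1)–(C4) and $k_V\ge3$. Then, simultaneously for all $D\in\mathcal D_n$,*
$$c\,\Delta(D)^2-\xi^2\le\widehat L(D)-\widehat L(D_0)\le C\,\Delta(D)^2+\xi^2 .$$

**Theorem 1** *Assume (C1)–(C4), $k_U\ge2$ and $k_V\ge3$. The estimates built from $\widehat D$ satisfy*
$$E\Big\{\frac{\|\widehat M-M\|_F^2+\|\widehat\Theta-\Theta\|_F^2}{mn}+(\widehat\alpha-\alpha)^2+(\widehat\beta-\beta)^2\Big\}\le\frac C{q\min(m,n)}.\tag{6}$$

The proofs are in Appendices B and C. Transposition covers the case $k_U\ge3$, $k_V\ge2$. The bound is for the matrix itself, with no unidentified shift or scale.

### 3.4 Lower Bounds

Let $\mathcal R=\inf_{\widehat M}\sup E\|\widehat M-M\|_F^2/(mn)$, where the supremum is over all parameters satisfying (C1)–(C3).

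**Theorem 2** *There are $c,\kappa_0,n_0>0$, depending only on $r$, such that the following hold whenever $\min(m,n)\ge n_0$ and $\kappa\le\kappa_0$. They hold even if it is known that $\alpha=\beta=1$.*

*(a) $\mathcal R\ge c\min(1,\nu^2)$, even if it is also known that $\pi_{ij}\equiv q$.*

*(b) If $\min(k_U,k_V)=1$ or $\max(k_U,k_V)\le2$, then $\mathcal R\ge c$.*

*(c) Let $\tau=\{1+nEH_U(U_1)^2+mEH_V(V_1)^2\}^{-1/2}$. If $\kappa\le\kappa_0\sqrt\tau$, then $\mathcal R\ge c\tau$.*

The proof is in Appendices D and E. It uses only continuous, strictly positive mechanisms. Since $M$ is bounded, the two theorems settle every case.

**Corollary 1** *Fix $\kappa\le\kappa_0$. Under (C4), for $\min(m,n)\ge n_0$,*
$$\mathcal R\asymp\begin{cases}\dfrac1{q\min(m,n)}&\text{if }\min(k_U,k_V)\ge2\text{ and }\max(k_U,k_V)\ge3,\\[2mm]1&\text{otherwise.}\end{cases}$$

Part (c) shows that the rate in (6) cannot hold without a condition on factor strength. Take $m=n$ and constant $q$. If weak factors are allowed, the risk is at least of order $n^{-1/2}$, for any covariate laws. Under uniform sampling it is of order $n^{-1}$, up to a logarithm, whatever the singular values are (Koltchinskii et al., 2011).

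## 4. Computational Algorithm and Convergence

Problem (4) is not convex. We avoid solving it by generating a short list of candidates, one of which is much better than the current design, and then using $\widehat L$ to select among them.

Let $z_i=(\widehat u_i,\rho_i,A_i)$. Lemma A.1 expands (5) as
$$Q_j(t;D)=\sum_{l\ge1}w_l\,\zeta_{lj}(z)\,p_l(t),\qquad \zeta_l(z)=n^{-1}Z_l^{\mathrm T}f_l(z)\in\mathbb R^m .$$
Here the $w_l$ are summable weights, $f_l$ and $p_l$ are scaled monomials, and the $Z_l$ are data matrices that do not depend on $D$. An error in the design thus affects (5) only after multiplication by $Z_l^{\mathrm T}$. Most of the effect lies along a few singular vectors, where it can be guessed.

Fix an integer $K$. For $l\le K$, take the span of the leading $K$ right singular vectors of $Z_l$, or of all of them if there are fewer. Let $\mathcal G_l$ be a $K^{-1/2}$-net of the ball of radius $a$ in this span, in the norm $\|\cdot\|_m$. Its size can be bounded in terms of $a$ and $K$. Let $a_3$ be the constant defined before Lemma A.7. For every scale $s=a_32^{-h}$ with $h=0,\dots,\lceil\log_2(mn)\rceil$, and every choice of $x_l\in s\mathcal G_l$ for $l\le K$, compute
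$$\widetilde t_j=\operatorname*{argmin}_{|t|\le2a}\Big\{Q_j(t;D)+\sum_{l\le K}w_lx_{lj}p_l(t)\Big\},\qquad j=1,\dots,m.\tag{7}$$

Stack these solutions as the rows of $T=(T_0,T_1)\in\mathbb R^{m\times(1+r)}$. We turn $T$ into a *column design* $\mathcal N(T)\in\mathcal D_m$ as follows. Center the columns of $T_1$ to get $T_c$, and let $G=T_c^{\mathrm T}T_c/m$. If $\lambda_{\min}(G)\ge\kappa^2/4$, put $B=T_cG^{-1/2}$ and $\mathcal N(T)=((I-P_B)T_0,B)$. Otherwise return the default design $(0,\chi_1^m,\dots,\chi_r^m)$, where
$$\chi_k^m=\big(\sqrt2\cos\{k\pi(j-1/2)/m\}\big)_{j\le m}.$$

Let $\mathrm{List}(D)$ be the set of column designs obtained in this way. Exchanging rows and columns defines a list of row designs for each column design. Starting from any $D^{(0)}\in\mathcal D_n$, iterate
$$D^{(k+1)}=\operatorname{argmin}\big\{\widehat L(D):D\in\mathrm{List}(D'),\ D'\in\mathrm{List}(D^{(k)})\big\}.$$
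The minimizations (3), (5) and (7) are carried out by grid search, to additive accuracy $1/(mn)$.

**Theorem 3** *Under the assumptions of Theorem 1, there is a constant $K$ such that, for all $k$,*
$$\Delta(D^{(k)})\le2^{-k}\Delta(D^{(0)})+\xi .$$
*For $k=\lceil\log_2(mn)\rceil$, the estimates built from $D^{(k)}$ satisfy (6). For fixed $a,\kappa,r,g_U,g_V$, they require a number of real operations and singular value decompositions that is polynomial in $mn$.*

The proof is in Appendices F and G.

**Remark 1** *No warm start is needed. The constants produced by the proof are very large, however. Theorem 3 shows that there is no computational barrier, and we do not propose the enumeration as a practical implementation.*

## 5. Related Work

Conditioning on the response to remove an unknown mechanism goes back to Tang et al. (2003) and Zhao and Shao (2015). Jin et al. (2022) brought this idea to matrix completion. Their framework covers generalized linear models, growing rank and high-dimensional sparse effects, with independent cells. Model (1) is a Gaussian version with scalar row and column covariates.

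Other work restricts the mechanism. Sportisse et al. (2020) use a parametric one. Li et al. (2024) and A et al. (2025) allow separable mechanisms $\pi_{ij}(y)=a_{ij}\pi(y)$. They need neither covariates nor a known base density, and they recover the matrix up to a shift (and a scale, in the former). In Chen et al. (2026), missingness depends on latent factors but is independent of the noise. Sakamoto (2024) estimates regression coefficients under dyadic selection from repeated periods. These results do not give consistency under (1), and we know of no earlier result that does.

Independent row and column covariates also arise in two-sided randomized experiments. In that setting Auerbach and Cai (2022) bound the distribution of the effects of a binary treatment, and Tian et al. (2026) study average effects. The nearest antecedent of our three-level condition is in random coefficient regression, where three support points identify the variance of a random slope (Hildreth and Houck, 1968; Hermann and Holzmann, 2024). Here a second difference recovers every entry of a matrix in mean square.

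Several of our tools are borrowed. The fit (3) is a dual form of entropy balancing (Hainmueller, 2012). The score of (5) is a multiplicative instrumental variable moment in the style of Mullahy (1997). Lemma A.6 uses Gaussian comparison as in Bartlett and Mendelson (2002). Enumeration in a leading singular subspace is familiar from approximation algorithms (Arora et al., 2015).

## 6. Conclusion

In the Gaussian strong factor model, $n+m$ covariate values can correct for $mn$ unrelated missingness mechanisms at no cost in rate. This happens exactly when both covariates vary and one has at least three levels.

Our analysis assumes a known noise variance and a fixed, known rank. We have not proved an upper bound that matches Theorem 2(c), so the rate for weak factors remains open. The curvature argument relies on (2), and we do not know whether Corollary 1 holds for logistic responses.

# Appendix

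## Appendix A. Some Lemmas

Conditions (C1)–(C4) are in force except in Appendices D and E. By (C2), $E(S_{ij}\mid U,V)\le a$ and $E(S_{ij}^2\mid U,V)\le a/q$. We write $\mathrm{Lip}$ for the Lipschitz constant.

**Lemma A.1** *Let $h(z,y,t)$ be the exponential of a fixed polynomial, where $z$ and $t$ range over fixed Euclidean balls and $|y|\le1$. Then*
$$h(z,y,t)=\sum_{l\ge1}w_lf_l(z)\,y^{\gamma_l}p_l(t),\qquad w_l\ge0,\quad\sum_l\sqrt{w_l}<\infty,$$
*where the $\gamma_l$ are nonnegative integers, and $f_l,p_l$ are scaled monomials that are bounded by one and 1-Lipschitz.*

**Proof:** The function $h$ is entire. By Cauchy's estimates, its Taylor coefficients of degree $k$ are at most $C_\varrho\varrho^{-k}$ in absolute value, for every $\varrho>0$. There are polynomially many monomials of degree $k$, and each has supremum and Lipschitz constant at most $C^k$ on the given balls. Rescale the monomials and take $\varrho$ large. ∎

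We apply this lemma to the exponentials in (3) and (5). In either case put $Z_l=(S_{ij}Y_{ij}^{\gamma_l})_{ij}$ and $\zeta_l(z)=n^{-1}Z_l^{\mathrm T}f_l(z)$, where $f_l$ acts on each row of the array $z$. Then
$$\frac1n\sum_iS_{ij}h(z_i,Y_{ij},t)=\sum_lw_l\zeta_{lj}(z)p_l(t).\tag{8}$$

**Lemma A.2** *(i) Condition on $V$ or on $(U,V)$, and suppose that the triples $(z_i,S_{ij},Y_{ij})$, $i\le n$, are then independent. Let $e_j(t)$ be (8) minus its conditional mean. The conditional mean of $\mathrm{Lip}(e_j)^2$ is at most $C/(qn)$.*

*(ii) Let $\epsilon_l=\|Z_l-E(Z_l\mid U,V)\|_{op}/d$. Then $\sum_lw_l\epsilon_l\le\xi$, and $\sigma_k(Z_l)/d\le ak^{-1/2}+\epsilon_l$ for all $k$.*

**Proof:** (i) We have $\mathrm{Lip}(e_j)\le\sum_lw_l|\zeta_{lj}-E\zeta_{lj}|$, and each $\zeta_{lj}$ has conditional variance at most $a/(qn)$. Apply Minkowski's inequality.

(ii) Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) prove the following. Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $\sigma_*$. If the variances in each row sum to at most $\sigma^2$, then
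$$\Pr(\|X\|_{op}\ge C\sigma+t)\le N\exp\{-t^2/(C\sigma_*^2)\}.$$
Apply this, given $(U,V)$, to the symmetric dilation of the centered $Z_l$, with $\sigma^2=a\max(m,n)/q$ and $\sigma_*=2/q$. Integrating the tail and using (C4) gives $E\epsilon_l^2\le C\nu^2$, uniformly in $l$. Minkowski's inequality gives the first claim. The second follows from Weyl's inequality, because $\|E(Z_l\mid U,V)\|_F\le ad$. ∎

**Lemma A.3** *Suppose $J(t)\ge J(t^*)+c|t-t^*|^2$ on a ball containing $t^*$, and let $e$ be Lipschitz there. Then*
$$0\le J(t^*)+e(t^*)-\inf(J+e)\le\mathrm{Lip}(e)^2/(4c).$$
*If $\widetilde t$ minimizes $J+e$ to within $\varepsilon$, then $|\widetilde t-t^*|\le\mathrm{Lip}(e)/c+\sqrt{\varepsilon/c}$.*

**Proof:** Both claims follow from $(J+e)(t)-(J+e)(t^*)\ge c|t-t^*|^2-\mathrm{Lip}(e)|t-t^*|$. ∎

## Appendix B. Lemmas for Theorem 1

The diagonal entries of $\Sigma_0$ lie in $[\kappa,a]$. Since $A_0=\Gamma B_0\Sigma_0^{-1}/m$ and $\|\Gamma\|_{\max}\le4a$, we have $|A_{0i}|\le4a/\kappa$. Since $|\bar M_i|\le3a$, we also have $|\rho_i^*|\le3a+3a(1+4a/\kappa)$. Hence $D_0\in\mathcal D_n$. Below, $M_j$, $\Theta_j$ and $S_j$ denote $j$th columns.

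**Lemma A.4** *For $D\in\mathcal D_n$, let $\delta_j(D)=\|(I-P_A)M_j-\rho\|_n$. Then $m^{-1}\sum_j\delta_j(D)^2\asymp\Delta(D)^2$.*

**Proof:** Every column of $M-\bar M1^{\mathrm T}-\Gamma$ is a multiple of $1$, and $\Gamma1=0$. Therefore
$$m^{-1}\sum_j\delta_j(D)^2=\|(I-P_A)\bar M-\rho\|_n^2+\|(I-P_A)A_0\Sigma_0\|_n^2 .$$
Let $\omega=\min_O\|A-A_0O\|_n$, and let $\theta_k\in[0,\pi/2]$ be the principal angles between the spans of $A$ and $A_0$. Then $\omega^2=\sum_k2(1-\cos\theta_k)$ and $\|(I-P_A)A_0\|_n^2=\sum_k\sin^2\theta_k$. So the second term in the display is of order $\omega^2$.

The square root of the first term differs from $\|\rho-\rho^*\|_n$ by at most $\|(P_A-P_0)\bar M\|_n\le C\omega$. Since $\Delta(D)^2=\|\rho-\rho^*\|_n^2+\omega^2$, the claim follows. ∎

**Lemma A.5** *Suppose $k_V\ge3$. If $a_2$ is a sufficiently large constant, then for each fixed $D\in\mathcal D_n$,*
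$$c\Delta(D)^2-C\nu^2\le E\{\widehat L(D)-\widehat L(D_0)\mid U\}\le C\Delta(D)^2+C\nu^2 .$$

**Proof:** Condition on $U$ and fix $j$. For a function $f(i,y)$, write $\langle f\rangle=(2n)^{-1}\sum_i\int_{-1}^1f(i,y)\,dy$. For $|v|\le1$ put
$$\mu_v(i,y)=2q^{-1}\pi_{ij}(y)\,\varphi(y-\Theta_{ij}-\alpha U_i-\beta v),$$
so that $c\le\mu_v\le C$. The definition of $\mathcal D_n$ gives
$$\langle\psi\rangle=(1,0,\dots,0)^{\mathrm T},\qquad\langle\psi\psi^{\mathrm T}\rangle=\mathrm{diag}(1,\tfrac13+\|\rho\|_n^2,I_r),\qquad|\psi|\le C.$$
Given $V_j=v$, the mean of the objective in (3) is thus $J_v(b)=\langle\mu_ve^{-b^{\mathrm T}\psi}+b^{\mathrm T}\psi\rangle$.

*Step 1: the minimizer is bounded.* We have $ce^{-x}+x\ge|x|-C$ for all real $x$. Also $\langle|b^{\mathrm T}\psi|\rangle\ge\langle(b^{\mathrm T}\psi)^2\rangle/(C|b|)\ge c|b|$. Hence $J_v(b)\ge c|b|-C$, while $J_v(0)\le C$. The unconstrained minimizer $b(v)$ therefore satisfies $|b(v)|\le a_2$ for a constant $a_2$.

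On this ball the Hessian of $J_v$ is at least $cI$. Let $F_j(D,v)=\min_bJ_v(b)$. Lemmas A.2(i) and A.3 give
$$\big|E\{\widehat F_j(D)\mid U,V\}-F_j(D,V_j)\big|\le C/(qn),\tag{9}$$
because the noise at the fixed point $b(V_j)$ has conditional mean zero.

*Step 2: curvature.* Let $x(i,y)=\beta(y-\Theta_{ij}-\alpha U_i)$. By (2), $\mu_v=\mu_0\exp(vx-\beta^2v^2/2)$. Shifting $b_0$ gives
$$G(v)\equiv F_j(D,v)+\beta^2v^2/2=\min_b\big\{b_0+\langle\mu_0e^{vx-b^{\mathrm T}\psi}\rangle\big\}.$$
Put $w=\mu_ve^{-b(v)^{\mathrm T}\psi}$, which lies in $[c,C]$. By the implicit function theorem, $G$ is smooth and
$$G''(v)=\langle wx^2\rangle-\langle wx\psi\rangle^{\mathrm T}\langle w\psi\psi^{\mathrm T}\rangle^{-1}\langle wx\psi\rangle=\min_b\langle w(x-b^{\mathrm T}\psi)^2\rangle .$$
Replace $w$ by one, factor out $\beta^2$, and minimize over the coefficients of $1$ and $A_i$. This yields
$$G''(v)\asymp\min_{t\in\mathbb R}\big\{t^2/3+\|(I-P_A)M_j-\rho+t\rho\|_n^2\big\}\asymp\delta_j(D)^2,$$
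where the last step uses $\|\rho\|_n\le a_1$. Note that $\delta_j(D)$ and $D_0$ do not depend on $V$.

*Step 3: the second difference.* The function $H_V$ is the monic orthogonal polynomial of degree two for $g_V$, so it has two distinct roots in $[-1,1]$. Let $\ell$ be the affine function that agrees with $G$ at these roots. The interpolation remainder formula gives $G(v)-\ell(v)=H_V(v)G''(\widetilde v)/2$ for some $\widetilde v\in[-1,1]$. Since $EH_V(V_j)\ell(V_j)=0$,
$$E\{H_V(V_j)G(V_j)\}\asymp EH_V(V_j)^2\cdot\delta_j(D)^2\asymp\delta_j(D)^2 .$$
This vanishes at $D_0$, by Lemma A.4. The term $\beta^2v^2/2$ cancels between $D$ and $D_0$. Average over $j$, and apply (9) and Lemma A.4. ∎

**Lemma A.6** *Let $\mathbb G(D)$ be $\widehat L(D)-\widehat L(D_0)$ minus its conditional mean given $U$. For any constant $c>0$, we have $|\mathbb G(D)|\le c\Delta(D)^2+\xi^2$ simultaneously for all $D\in\mathcal D_n$.*

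**Proof:** Condition on $U$, so that the columns, together with their covariates, are independent. Let
$$X_j(D)=H_V(V_j)\{\widehat F_j(D)-\widehat F_j(D_0)\},\qquad\Omega(s)=\sup_{\Delta(D)\le s}|\mathbb G(D)| .$$
Rotating $A$ does not change (3). We may therefore take all suprema over the designs with $\|D-D_0\|_n\le s$.

*The mean of $\Omega(s)$.* By symmetrization, and because $X_j(D_0)=0$,
$$E\Omega(s)\le Cm^{-1}E\sup_D\sum_jN_jX_j(D),$$
where the $N_j$ are independent standard normal variables. Two minima differ by at most the supremum distance between their objectives. Hence (8) and the Cauchy–Schwarz inequality give
$$\{X_j(D)-X_j(\widetilde D)\}^2\le C\sum_lw_l\{\zeta_{lj}(D)-\zeta_{lj}(\widetilde D)\}^2 .$$
The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with larger mean squared increments has the larger expected supremum. Apply it given the data, with independent standard normal vectors $N^{(l)}\in\mathbb R^m$. We obtain
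$$E\Omega(s)\le\frac Cm\sum_l\sqrt{w_l}\,E\sup_D\,\{\zeta_l(D)-\zeta_l(D_0)\}^{\mathrm T}N^{(l)}\le\frac{Cs}m\sum_l\sqrt{w_l}\,E\|Z_lN^{(l)}\|_n\le\frac{Cs}{\sqrt{qm}}.$$
The last two steps use $\|f_l(D)-f_l(D_0)\|_n\le s$ and $E\|Z_lN^{(l)}\|_n^2\le am/q$.

*The fourth moment.* We have $|X_j(D)|\le Cs\|S_j\|_n$. Also $E\|S_j\|_n^4\le(aqn+a^2q^2n^2)/(q^4n^2)\le C/q^2$. Replacing column $j$ and $V_j$ by an independent copy therefore changes $\Omega(s)$ by at most $Cs/(m\sqrt q)$ in $L^4$. By Jensen's inequality, the same bound holds for the $j$th Doob martingale difference $\Omega_j$ of $\Omega(s)$. Burkholder's inequality $\|\sum_j\Omega_j\|_{L^4}^2\le C\sum_j\|\Omega_j\|_{L^4}^2$ now gives $E\Omega(s)^4\le Cs^4\nu^4$.

*Peeling.* We have
$$\sup_D\{|\mathbb G(D)|-c\Delta(D)^2\}\le\Omega(\nu)+\sum_{h\ge0}\{\Omega(2^{h+1}\nu)-c4^h\nu^2\}_+ .$$
Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, the $h$th summand has mean at most $C4^{-h}\nu^2$. Take $\xi^2$ to be the right side. ∎

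We turn to the column regressions. Let $\bar\Theta$ be the vector of row means of $\Theta$, and put
$$\rho_0=(I-P_0)\bar\Theta,\qquad u_i=\alpha U_i,\qquad t_j^*=n^{-1}(1,A_0)^{\mathrm T}\Theta_j+(\beta V_j,0,\dots,0)^{\mathrm T}.$$
Then $\rho_0$ is nonrandom with bounded entries, $|t_j^*|\le2a$, and
$$M_{ij}=\rho_{0i}+u_i+t_{j0}^*+A_{0i}^{\mathrm T}t_{j1}^* .\tag{10}$$
For an orthogonal matrix $O$, let $z_i^O=(u_i,\rho_{0i}+u_i,O^{\mathrm T}A_{0i})$, and let $T^O$ have rows $(t_{j0}^*,O^{\mathrm T}t_{j1}^*)$. All $z_i^O$, and all $z_i=(\widehat u_i,\rho_i,A_i)$ with $D\in\mathcal D_n$, lie in a fixed ball. Let $a_3$ be its diameter, and use this ball in Lemma A.1.

**Lemma A.7** *Suppose $k_U\ge2$. Let $D\in\mathcal D_n$, let $O$ attain $\Delta(D)$, and put $x_l^*=\zeta_l(z^O)-\zeta_l(z)$. Then*
$$|\widehat\alpha-\alpha|+\|z-z^O\|_n\le C\Delta(D)+\xi .\tag{11}$$
*Let $x_1,\dots,x_K\in\mathbb R^m$ be arbitrary, and put $x_l=0$ for $l>K$. If the rows of $T$ solve (7) to within $1/(mn)$, then*
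$$\|T-T^O\|_m\le C\sum_lw_l\|x_l-x_l^*\|_m+\xi .\tag{12}$$
*Neither $C$ nor $\xi$ depends on $K$ or on the $x_l$.*

**Proof:** Each of $\|P_0U\|_n$, $n^{-1}\sum_iU_i\rho_{0i}$ and $n^{-1}\sum_iU_i^2-EU_1^2$ has second moment at most $C/n$. Since $\rho^*=\rho_0+u-\alpha P_0U$, we get $\|\rho-\rho_0-u\|_n\le\Delta(D)+\xi$. Substituting into the definition of $\widehat\alpha$ gives (11).

Let $Q_j^O$ be (5) with $z^O$ in place of $z$. Take $O=I$ first, and condition on $V$ only. Write $\theta_i=(1,A_{0i}^{\mathrm T})(t-t_j^*)$. By (10), the exponent in the $i$th summand is
$$u_i(M_{ij}-Y_{ij})-u_i^2/2+u_i\theta_i .$$
By (2), multiplying $\varphi(y-M_{ij})$ by $\exp\{u_i(M_{ij}-y)-u_i^2/2\}$ removes $u_i$ from the mean. Hence
$$E\{Q_j^I(t)\mid V\}=\frac1n\sum_ic_{ij}\,E(e^{\alpha U_i\theta_i}\mid V),\qquad c_{ij}=\frac1q\int_{-1}^1\pi_{ij}(y)\varphi(y-\Theta_{ij}-\beta V_j)\,dy\ge c .$$
The variable $U_i$ is bounded, centered and nondegenerate, so $Ee^{\alpha U_i\theta}\ge1+c\theta^2$ for bounded $\theta$. Also $\|\theta\|_n=|t-t_j^*|$. The conditional mean therefore exceeds its value at $t_j^*$ by at least $c|t-t_j^*|^2$.

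Let $e_j$ be $Q_j^I$ minus this mean. Since $z_i^I$ depends only on $U_i$, Lemma A.2(i) gives $m^{-1}\sum_j\mathrm{Lip}(e_j)^2\le\xi^2$. For general $O$ we have $Q_j^O(t_0,t_1)=Q_j^I(t_0,Ot_1)$, so the same decomposition holds for every $O$ at once, with the same Lipschitz constants.

By (8), the objective in (7) equals $Q_j^O+\sum_lw_l(x_{lj}-x_{lj}^*)p_l$. Apply Lemma A.3 to each column, and then use the triangle inequality and $1/(mn)\le\nu^2$. This proves (12). ∎

## Appendix C. Proof of Theorem 1

Lemma 1 follows from Lemmas A.5 and A.6, taking the constant $c$ in the latter small enough. Since $\widehat L(\widehat D)\le\widehat L(D_0)$, it gives $\Delta(\widehat D)\le\xi$.

Now let $D$ be any design, possibly depending on the data. By Lemma A.2(ii),
$$\|x_l^*\|_m\le(a+\epsilon_l)\|z-z^O\|_n\le a\|z-z^O\|_n+a_3\epsilon_l .$$
Use (11), and (12) with all $x_l=0$. The matrix $\widehat T$ with rows $\widehat t_j$ then satisfies $\|\widehat T-T^O\|_m\le C\Delta(D)+\xi$. By (10),
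$$\|\widehat M-M\|_F/d\le C\|z-z^O\|_n+C\|\widehat T-T^O\|_m .$$
Finally, $t_{j0}^*$ is $\beta V_j$ plus a bounded nonrandom number. So $\sum_jV_jt_{j0}^*/(mEV_1^2)$ has mean $\beta$ and variance at most $C/m$. Altogether,
$$\|\widehat M-M\|_F/d+\|\widehat\Theta-\Theta\|_F/d+|\widehat\alpha-\alpha|+|\widehat\beta-\beta|\le C\Delta(D)+\xi .\tag{13}$$
Take $D=\widehat D$, square, and take expectations. ∎

## Appendix D. Lemmas for Theorem 2

In this appendix and the next, $\alpha=\beta=1$ and $X_{ij}=U_i+V_j$. Estimating $M$ is then equivalent to estimating $\Theta$. Constants depend only on $r$.

**Lemma A.8** *Let $\|\Theta\|_{\max}\le1/4$ and $\|\Lambda\|_{\max}\le1/4$, and set*
$$\pi_{ij}(y)=2q\exp\{-\Lambda_{ij}-y\Theta_{ij}+\Theta_{ij}^2/2-(|y|-1)_+\}.$$
*This is a valid mechanism satisfying (C2). Given $(U,V)$, the law of the data depends on $(\Theta,\Lambda)$ only through $W_{ij}=\Lambda_{ij}+X_{ij}\Theta_{ij}$.*

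**Proof:** The exponent is at most $17/32$ everywhere, and at least $-1/2$ on $[-1,1]$. Hence $\pi_{ij}\le4q\le1$, and (C2) holds. By (2),
$$\pi_{ij}(y)\,\varphi(y-\Theta_{ij}-X_{ij})=2q\,e^{-(|y|-1)_+}\varphi(y-X_{ij})\,e^{-W_{ij}} .$$
This subdensity determines the law of $(R_{ij},R_{ij}Y_{ij})$. ∎

**Lemma A.9** *Draw $(\Theta,\pi)$ at random, independently of $(U,V)$, so that (C1)–(C3) hold with probability at least $0.9$. Let $\Theta'$ be another random matrix on the same probability space. Suppose that the laws of $(\mathrm{data},\Theta)$ and $(\mathrm{data},\Theta')$ are within $0.1$ in total variation, and that $\Pr(\|\Theta-\Theta'\|_F\ge2sd)\ge0.9$. Then $\mathcal R\ge0.3s^2$.*

**Proof:** For an estimator $\widehat\Theta$, let $p=\Pr(\|\widehat\Theta-\Theta\|_F<sd)$. The same event with $\Theta'$ has probability at least $p-0.1$. The two events occur together with probability at most $0.1$, so $p\le0.6$. With probability at least $0.3$, the parameter is therefore admissible and the error is at least $sd$. ∎

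## Appendix E. Proof of Theorem 2

The cosine vectors $\chi_k^n$, $1\le k<n$, are centered and orthonormal for $\|\cdot\|_n$. For $0\le k\le r$, put
$$\Theta^{[k]}=\frac1{16r}\sum_{l=1}^k\chi_l^n(\chi_l^m)^{\mathrm T}.$$
This matrix has entries bounded by $1/8$, and $k$ nonzero singular values, each equal to $d/(16r)$.

**Part (a).** Take $\pi_{ij}\equiv q$ and $\Theta_{ij}=\Theta_{ij}^{[r]}+s\varsigma_i$, where the $\varsigma_i$ are independent uniform signs and $s=\frac12\min\{1,(qm)^{-1/2}\}$. Each sign affects only its own row. The Kullback–Leibler divergence between its two values is $2qms^2\le1/2$. By Pinsker's inequality, any guess of $\varsigma_i$ is wrong with probability at least $1/4$. Hence $\mathcal R\ge cs^2$. The same argument applies to columns.

**Part (c).** For a positive definite $2\times2$ matrix $\Sigma$, let $\mathcal E(\Sigma)$ be the law with density proportional to
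$$(\det\Sigma)^{-1/2}(1-x^{\mathrm T}\Sigma^{-1}x)_+^4 .$$
It is centered, and its covariance is a fixed multiple of $\Sigma$. An invertible linear map $L$ sends it to $\mathcal E(L\Sigma L^{\mathrm T})$. When the eigenvalues of $\Sigma$ lie in $[1/2,2]$, the square root of the density is supported in $|x|\le\sqrt2$ and is uniformly Lipschitz in $\Sigma$. On this range, the Hellinger distance between $\mathcal E(\Sigma)$ and $\mathcal E(\Sigma')$ is therefore at most $C\|\Sigma-\Sigma'\|_F$.

Let $\epsilon=c_1\sqrt\tau$, where $c_1\le1/8$ is chosen below. Independently of the covariates and of one another, draw
$$\eta_i\sim\mathcal E\begin{pmatrix}1-\epsilon^2EU_1^2&-\epsilon\lambda_U/2\\-\epsilon\lambda_U/2&1\end{pmatrix},\qquad i\le n,$$
and draw $\eta_j'$, $j\le m$, in the same way with $V$ in place of $U$. Use the mechanism of Lemma A.8 with
$$\Lambda_{ij}=(\eta_{i1}\eta_{j2}'+\eta_{i2}\eta_{j1}')/8,\qquad\Theta_{ij}=\Theta_{ij}^{[r-1]}+\epsilon\,\eta_{i2}\eta_{j2}'/8 .$$
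Both matrices are bounded by $1/4$. Define the sheared vectors
$$\widetilde\eta_i=(\eta_{i1}+\epsilon U_i\eta_{i2},\ \eta_{i2}),\qquad\widetilde\eta_j'=(\eta_{j1}'+\epsilon V_j\eta_{j2}',\ \eta_{j2}').$$
Then
$$W_{ij}=(\widetilde\eta_{i1}\widetilde\eta_{j2}'+\widetilde\eta_{i2}\widetilde\eta_{j1}')/8+X_{ij}\Theta_{ij}^{[r-1]} .$$
Swap the two coordinates of every $\widetilde\eta_i$ and every $\widetilde\eta_j'$. This leaves $W$ unchanged, and hence leaves the conditional law of the data unchanged. It turns $\Theta$ into
$$\Theta_{ij}'=\Theta_{ij}^{[r-1]}+\epsilon\,\widetilde\eta_{i1}\widetilde\eta_{j1}'/8 .$$

The swap almost preserves the law of the sheared vectors. Indeed, given $U_i=u$,
$$\widetilde\eta_i\sim\mathcal E\begin{pmatrix}1+\epsilon^2H_U(u)&\epsilon(u-\lambda_U/2)\\\epsilon(u-\lambda_U/2)&1\end{pmatrix}.$$
Since $|\lambda_U|\le1$, this matrix has eigenvalues in $[1/2,2]$. The swap only exchanges its diagonal entries. The same holds for the columns. Squared Hellinger distance is subadditive over independent pairs $(U_i,\widetilde\eta_i)$ and $(V_j,\widetilde\eta_j')$. So the squared total variation distance between $(\mathrm{data},\Theta)$ and $(\mathrm{data},\Theta')$ is at most
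$$C\epsilon^4\{nEH_U(U_1)^2+mEH_V(V_1)^2\}\le Cc_1^4 .$$
Choose $c_1$ so that this is at most $0.01$.

It remains to check separation and (C3). Let $\eta^c$ be the centered version of $(\eta_{i2})_{i\le n}$. Consider the normalized Gram matrices of $\widetilde\eta$ and of $(\chi_1^n,\dots,\chi_{r-1}^n,\eta^c)$, together with their column analogues. By Chebyshev's inequality, for large $n_0$ all four have smallest eigenvalue at least $c$, with probability at least $0.9$. On this event $\Gamma$ has rank $r$, $\sigma_r(\Gamma)\ge c\epsilon d$, and
$$\|\Theta-\Theta'\|_F=\tfrac\epsilon8\big\|\widetilde\eta\,\mathrm{diag}(-1,1)\,\widetilde\eta'^{\mathrm T}\big\|_F\ge c\epsilon d .$$
For small $\kappa_0$, Lemma A.9 gives $\mathcal R\ge c\epsilon^2$, which is of order $\tau$.

**Part (b).** If $\max(k_U,k_V)\le2$, then $\tau=1$ and part (c) applies. Otherwise, by symmetry, we may assume $V\equiv0$. Draw independent uniform angles $\omega_i$, and use Lemma A.8 with
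$$\Lambda_{ij}=(\chi_r^m)_j\cos(\omega_i)/16,\qquad\Theta_{ij}=\Theta_{ij}^{[r-1]}+(\chi_r^m)_j\sin(\omega_i)/16 .$$
Let $\vartheta_i=\arctan U_i$. The matrix $W$ depends on $\omega_i$ only through
$$\cos\omega_i+U_i\sin\omega_i=(1+U_i^2)^{1/2}\cos(\omega_i-\vartheta_i).$$
The reflection $\omega_i\mapsto2\vartheta_i-\omega_i$ preserves both this quantity and the conditional law of $\omega_i$. Let $\Theta'$ be the reflected matrix. Then $(\mathrm{data},\Theta)$ and $(\mathrm{data},\Theta')$ have the same law.

The difference $\sin\omega_i-\sin(2\vartheta_i-\omega_i)=2\cos\vartheta_i\sin(\omega_i-\vartheta_i)$ has second moment at least one. As before, Chebyshev's inequality gives (C3) and $\|\Theta-\Theta'\|_F\ge cd$ with probability at least $0.9$. Lemma A.9 completes the proof. ∎

## Appendix F. Lemmas for Theorem 3

Let $\Delta'$ be the analogue of $\Delta$ for column designs, defined from $M^{\mathrm T}$ and $B_0$.

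**Lemma A.10** *If every row of $T$ has norm at most $2a$, then $\mathcal N(T)\in\mathcal D_m$. Moreover, $\Delta'(\mathcal N(T))\le C\|T-T^O\|_m$ for every orthogonal $O$.*

**Proof:** Suppose $\lambda_{\min}(G)\ge\kappa^2/4$. The rows of $B$ then have norm at most $8a/\kappa$, and the entries of $(I-P_B)T_0$ are at most $2a+2a(1+8a/\kappa)$ in absolute value. So $\mathcal N(T)\in\mathcal D_m$. The default design also lies in $\mathcal D_m$, because $r\kappa^2\le a^2$.

After centering, the last $r$ columns of $T^O$ equal $n^{-1}\Gamma^{\mathrm T}A_0O=B_0\Sigma_0O$. Multiplication by the corresponding $G^{-1/2}$ turns this into $B_0O$. The first column of $T^O$ differs from the vector of column means of $M$ by a multiple of $1$. Thus $\Delta'(\mathcal N(T^O))=0$.

If $\|T-T^O\|_m\le\kappa/2$, Weyl's inequality gives $\lambda_{\min}(G)\ge\kappa^2/4$. On this set, each operation that defines $\mathcal N$ is Lipschitz for $\|\cdot\|_m$, which proves the claim. Off this set the claim holds because $\Delta'$ is bounded. ∎

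**Lemma A.11** *Suppose $k_U\ge2$. There are numbers $\varrho_K\to0$, independent of $m,n,q$, such that for all $D\in\mathcal D_n$,*
$$\min_{D'\in\mathrm{List}(D)}\Delta'(D')\le\varrho_K\Delta(D)+\xi .$$

**Proof:** Use the notation of Lemma A.7. Let $s$ be the smallest scale in the grid with $s\ge\|z-z^O\|_n$. By (11),
$$s\le2\|z-z^O\|_n+a_3/(mn)\le C\Delta(D)+\xi .$$
The vector $x_l^*$ is $n^{-1}Z_l^{\mathrm T}$ applied to a vector of $\|\cdot\|_n$-norm at most $s$. By Lemma A.2(ii), $\|x_l^*\|_m\le(a+\epsilon_l)s$. By the same lemma, its distance from the span of the leading $K$ right singular vectors is at most $(aK^{-1/2}+\epsilon_l)s$. For each $l\le K$, some $x_l\in s\mathcal G_l$ therefore satisfies
$$\|x_l-x_l^*\|_m\le\{(a+1)K^{-1/2}+2\epsilon_l\}s .$$
With $x_l=0$ for $l>K$, we obtain
$$\sum_lw_l\|x_l-x_l^*\|_m\le C\Big(K^{-1/2}+\sum_{l>K}w_l\Big)s+2a_3\sum_lw_l\epsilon_l .$$
Now apply (12) and Lemmas A.2(ii) and A.10. The claim holds with $\varrho_K=C(K^{-1/2}+\sum_{l>K}w_l)$. ∎

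## Appendix G. Proof of Theorem 3

Since $k_V\ge2$, Lemma A.11 also holds with rows and columns exchanged. Some candidate $D$ at iteration $k+1$ therefore has $\Delta(D)\le\varrho_K^2\Delta(D^{(k)})+\xi$.

The selected candidate satisfies $\widehat L(D^{(k+1)})\le\widehat L(D)+C/(mn)$, where the last term accounts for the grid search. Lemma 1 then gives
$$\Delta(D^{(k+1)})\le C_0\varrho_K^2\Delta(D^{(k)})+\xi,$$
with $C_0$ independent of $K$. All the bounds used hold simultaneously over designs, so the same $\xi$ serves in every iteration. Choose $K$ with $C_0\varrho_K^2\le1/2$ and sum the geometric series. This proves the first claim.

For $k=\lceil\log_2(mn)\rceil$ we have $2^{-k}\Delta(D^{(0)})\le C\nu$. Inequality (13) remains valid for approximate minimizers, by (12), and so it gives (6).

Each iteration examines $O(\log^2(mn))$ designs. Each design requires $O(m+n)$ minimizations over balls of dimension at most $r+2$. Their objectives have Lipschitz constants at most $C/q\le C\min(m,n)$, so grids of polynomial size achieve the required accuracy. ∎
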